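\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\leicx}{\le_{\mathrm{icx}}}
\newcommand{\leicv}{\le_{\mathrm{icv}}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Queues with Triggered Arrivals: Delay-Dependent Stochastic Bounds and a Sharp Ordering of Triggering Delays}
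\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\mathrm{M^T/G/1}$ queue, every customer of a Poisson stream is followed by a second customer after a random triggering delay. Rahnamania, Mandjes and Ashtiani bounded its stationary workload, in the usual stochastic order, by two $\mathrm{M/G/1}$ workloads that correspond to infinite and zero delay. We determine how the workload is ordered between these extremes. For delays independent of the service times, replacing a delay $Y$ by $Y'$ lowers the workload in the increasing convex order, for all square-integrable service times and all stable arrival rates, if and only if $Y$ is smaller than $Y'$ in the increasing concave order. In this sense longer delays help, and a constant delay is best for a given mean. The conclusion fails in the usual stochastic order, even with constant service times and delays.

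We also tighten both ends of the known bounds in the usual stochastic order, for the workload and for the system times. The new bounds are explicit and depend on the delay. With finite second moments, the gap between the workload bounds is $O(\lambda^2)$ as the arrival rate $\lambda$ tends to zero; the earlier gap is of order $\lambda$. The bounds allow any number of stages and any dependence among delays and service times, and require only stability and a finite mean number of stages. The sufficiency half of the comparison theorem extends to this setting when the total work of a cluster has a finite second moment.
\end{abstract}

\noindent\textbf{Keywords:} Triggered-arrival queues; Poisson cluster input; Stochastic ordering; Increasing convex order; Level-crossing

\section{Introduction}
\label{sec:intro}

A device that reports an event often does so in stages. An alarm may precede a detailed measurement, or a packet may be repeated after a preset offset. When many such devices share a link, the first packets are well modeled by a Poisson process, but each later packet is tied to an earlier one. The $\mathrm{M^T/G/1}$ queue of Rahnamania, Mandjes and Ashtiani describes the two-stage case: each primary customer triggers one secondary customer after a random \emph{triggering delay} $Y$.

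For exponential delays and independent service times, the queue has a matrix-analytic solution with controllable truncation error~\cite{RMAmatrix}. For general delays, the strongest result we know is the sandwich of~\cite{RMA},
\begin{equation}\label{eq:old}
V_\rL\lest V_\rM\lest V_\rU .
\end{equation}
Here $V_\rM$ is the stationary workload, $V_\rL$ is the workload when the two classes form independent Poisson streams, and $V_\rU$ is the workload when each pair arrives as a batch. The same paper derives system-time bounds, and shows that $V_\rL$ and $V_\rU$ are the limits for long and short delays. It assumes square-integrable service times and an integrable delay that is independent of them.

Neither bound in \eqref{eq:old} involves the delay. Thus \eqref{eq:old} gives the same interval for every $Y$, and it cannot say which of two delay distributions causes less congestion. The simulations in~\cite{RMA} suggest that congestion falls as the delay grows, but its authors point out that their limit theorems do not imply monotonicity.

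Comparisons with a batch queue also occur for other cluster inputs. Br\'emaud~\cite{Bremaud} showed that Lundberg's bound is insensitive to delays in the settlement of claims. Chen and Hong~\cite{ChenHong} bounded the workload of a queue with Hawkes arrivals by a batch workload plus an independent term. A different line of work starts from the conjectures of Ross~\cite{Ross,Rolski}; see~\cite{Shmalo} for recent counterexamples to the second one. Its main tools for comparing workloads in the increasing convex order are the directionally convex and supermodular orders of the inputs~\cite{MS,BR,VM}. These orders require the covariances of the inputs to be ordered at every lag. A change of triggering delay moves covariance from one lag to another, so the inputs considered here are in general not comparable in that way.

We instead compute the congestion that one additional cluster of customers creates on a fixed sample path, integrated over its starting time. The result is a decreasing convex function of the delays inside the cluster. Replacing the clusters one at a time then compares two queues. For the bounds, we keep the tagged-customer coupling and the level-crossing identity of~\cite{RMA}, and turn them into an exact formula for the error of an $\mathrm{M/G/1}$-type approximation. Table~\ref{tab:prior} places the results next to earlier ones.

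\begin{table}[ht]
\centering\small
\caption{Results on queues with triggered arrivals.}
\label{tab:prior}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Stages & Triggering delay & Result\\
\midrule
\cite{RMAmatrix} & two & exponential & matrix-analytic solution\\
\cite{RMA} & two & general, independent & delay-free bounds in $\lest$\\
This paper & random & general, possibly dependent & delay-dependent bounds in $\lest$;\\
&&& comparison of delays in $\leicx$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following. All of them assume stability and a finite mean number of stages.
\begin{itemize}
\item \emph{Ordering of triggering delays.} If the work of a cluster has a finite second moment, then increasing the delays in the increasing concave order lowers the workload in the increasing convex order (Theorem~\ref{thm:compare}). For two stages and an independent delay, this condition is also necessary for the comparison to hold for all service times and stable arrival rates (Theorem~\ref{thm:iff}). The usual stochastic order cannot be obtained (Proposition~\ref{prop:counter}).
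\item \emph{Sharper workload and system-time bounds.} Theorem~\ref{thm:bounds} places explicit delay-dependent bounds inside \eqref{eq:old}, in the same order and with no further moment condition. The two new workload bounds agree to first order in light traffic.
\item \emph{Error bounds for extreme delays.} Theorem~\ref{thm:extreme} bounds the distance from $V_\rM$ to each end of \eqref{eq:old}, uniformly in the level. The limit theorems of~\cite{RMA} follow, for any number of stages.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:paths} proves two sample-path identities. The bounds are in Section~\ref{sec:bounds} and the comparison of delays is in Section~\ref{sec:compare}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The longer arguments are in the appendices.

\section{System Model}
\label{sec:model}

\subsection{Arrivals and Workload}

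Clusters of customers start at the epochs of a Poisson process of rate $\lambda$ on $\mathbb R$. They are independent of these epochs and are i.i.d.\ copies of
\[
\xi=(N;\,X_1,\dots,X_N;\,Y_2,\dots,Y_N).
\]
Here $N\ge1$ is the number of stages, $X_k\in[0,\infty)$ is the service time at stage $k$, and $Y_k\in[0,\infty)$ is the delay between the arrivals of stages $k-1$ and $k$. The law $Q$ of $\xi$ may have any dependence structure. Put $D_1=C_0=0$ and
\[
D_k=Y_2+\dots+Y_k,\qquad C_k=X_1+\dots+X_k,\qquad C=C_N .
\]
If the cluster starts at time $T$, its stage $k$ arrives at time $T+D_k$. A single server works at unit speed in order of arrival, with ties broken by stage. Our standing assumptions are
\begin{equation}\label{eq:standing}
\Lambda:=\lambda\E[N]<\infty,\qquad \rho:=\lambda\E[C]<1 .
\end{equation}
We call the case where $N\equiv2$ and $Y:=Y_2$ is independent of $(X_1,X_2)$ the \emph{basic model}. It is the queue of~\cite{RMA}, without the moment conditions imposed there.

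Let $A(J)$ be the work arriving in an interval $J$. This input is stationary and ergodic with rate $\rho$, so the stationary workload
\[
V(t)=\sup_{u\le t}\{A[u,t]-(t-u)\}
\]
is finite. We write $V_\rM$ for a random variable with its law. Let $I(s,t)$ be the idle time of the server in $[s,t]$. Conservation of work gives, for $s\le t$,
\begin{equation}\label{eq:conserve}
\sup_{u\le s}\{A[u,t]-(t-u)\}=V(s)+A(s,t]-(t-s)=V(t)-I(s,t).
\end{equation}
For any subscript $\bullet$ we write $\oF_\bullet(x)=\Prob(V_\bullet>x)$ and $F_\bullet=1-\oF_\bullet$, for $x\in\mathbb R$.

\subsection{Tagged Clusters and Stochastic Orders}

We use Mecke's formula~\cite[Ch.~4]{LP}: for a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ and a measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{z\in\Pi}f(z,\Pi-\delta_z)=\int\E f(z,\Pi)\,\nu(\mathrm dz).
\end{equation}
Accordingly, a typical cluster is described by adding an independent \emph{tagged} cluster $\xi$, started at time $0$, to the stationary input. The symbols $A$, $V$ and $I$ always refer to the system without it. Let $W_k$ and $S_k=W_k+X_k$ be the waiting time and the system time of its stage $k$. Statements about stage $k$ are conditional on $N\ge k$.

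For non-negative random variables we use three standard orders~\cite{SS}:
\begin{align*}
Z\lest Z' &\iff \Prob(Z>x)\le\Prob(Z'>x)\quad\text{for all }x\ge0,\\
Z\leicx Z' &\iff \E(Z-x)^+\le\E(Z'-x)^+\quad\text{for all }x\ge0,\\
Z\leicv Z' &\iff \E(x-Z)^+\ge\E(x-Z')^+\quad\text{for all }x\ge0.
\end{align*}
The increasing convex order $\leicx$ compares all moments of order at least one and all exponential moments with positive exponent. The increasing concave relation $Z\leicv Z'$ holds if $Z\lest Z'$, and also if $Z'$ is less variable than $Z$ in the convex order.

\section{Sample-Path Principles}
\label{sec:paths}

\subsection{The Workload Seen by a Tagged Customer}

If the tagged cluster were alone in the system, its stage $k$ would wait
\[
w_k=\max_{j\le k}\{C_{k-1}-C_{j-1}-(D_k-D_j)\}.
\]
Put $r_k=\min(D_k,C_{k-1})$. In the basic model, $w_1=r_1=0$, $w_2=(X_1-Y)^+$ and $r_2=\min(X_1,Y)$. Part (a) of the next lemma is a multi-stage form of~\cite[Theorem~3]{RMA}.

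\begin{lemma}\label{lem:tagged}
\textup{(a)} We have $W_k=V(D_k)+\Delta_k$, where
\[
\Delta_k=\max_{j\le k}\{C_{k-1}-C_{j-1}-I(D_j,D_k)\}\in[w_k,C_{k-1}].
\]
Given $\xi$, the variable $V(D_k)$ has the law of $V_\rM$.

\textup{(b)} On the event $\mathcal E_k$ that $V$ vanishes throughout $[D_k-r_k,D_k]$, we have $V(D_k)=0$ and $\Delta_k=w_k$.
\end{lemma}

\begin{proof}
Almost surely no other customer arrives at time $D_k$. For $u\le D_k$, the work of the tagged stages $1,\dots,k-1$ that arrives in $[u,D_k]$ is the largest value of $C_{k-1}-C_{j-1}$ over the $j\le k$ with $D_j\ge u$. Hence
\[
W_k=\max_{j\le k}\Bigl\{C_{k-1}-C_{j-1}+\sup_{u\le D_j}\{A[u,D_k]-(D_k-u)\}\Bigr\},
\]
and \eqref{eq:conserve} gives the formula. The range of $\Delta_k$ follows from $0\le I(D_j,D_k)\le D_k-D_j$. The last claim in (a) holds because $V$ is stationary and independent of $\xi$.

Suppose that $\mathcal E_k$ occurs. If $D_k-D_j\le r_k$, the $j$th terms of $\Delta_k$ and $w_k$ coincide. Otherwise $r_k=C_{k-1}$ and $I(D_j,D_k)\ge C_{k-1}$, so both terms are non-positive. They can then be dropped, because the terms with $j=k$ are zero.
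\end{proof}

\subsection{The Congestion Added by One Cluster}

This subsection is deterministic. Fix a locally finite input $\alpha$ on $(-\infty,0]$ such that $Z(s):=\alpha[-s,0]-s\to-\infty$ as $s\to\infty$. Define
\[
K(s)=\sup_{u\ge s}Z(u),\qquad v=K(0),\qquad \ell(z)=\bigl|\{s\ge0:K(s)>z\}\bigr|,
\]
where $|\cdot|$ is Lebesgue measure. Then $v$ is the workload at time $0$. Since $K$ is non-increasing, the set in the definition of $\ell(z)$ is empty or is a bounded interval starting at $0$.

Let $v_t$ be the workload at time $0$ after a fixed cluster $\xi$ is added with starting time $-t$. For $x\ge0$, put
\begin{equation}\label{eq:Hdef}
H(\xi)=\int_{\mathbb R}\bigl[(v_t-x)^+-(v-x)^+\bigr]\diff t .
\end{equation}

\begin{lemma}\label{lem:insert}
With $m=\max(v,x)$,
\begin{equation}\label{eq:insert}
H(\xi)=\sum_{k=1}^N\int_{C_{k-1}}^{C_k}\max_{j\le k}\bigl\{\ell(m-u+C_{j-1})-(Y_{j+1}+\dots+Y_k)\bigr\}\diff u .
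\end{equation}
In particular, for fixed service times, $H$ is a non-negative, continuous, non-increasing and convex function of $(Y_2,\dots,Y_N)$.
\end{lemma}

\begin{proof}
Since $v_t\ge v$, the integrand in \eqref{eq:Hdef} equals $(v_t-m)^+$. It vanishes for $t<0$. For $t\ge0$, let $n(t)=\max\{j:D_j\le t\}$ be the number of stages that have arrived by time $0$. The interval $[-s,0]$ contains stages $j,\dots,n(t)$ as soon as $s\ge t-D_j$. Therefore
\[
v_t=\max\Bigl\{v,\ \max_{j\le n(t)}\{C_{n(t)}-C_{j-1}+K(t-D_j)\}\Bigr\}.
\]
Put $\beta(t)=\min_{j\le n(t)}\{m+C_{j-1}-K(t-D_j)\}$, which is non-negative because $K\le m$. Then
\[
(v_t-m)^+=\bigl(C_{n(t)}-\beta(t)\bigr)^+=\int_0^{C}\ind\{\beta(t)<u\le C_{n(t)}\}\diff u .
\]

We integrate over $t$ first. Fix $u\in(C_{k-1},C_k]$. The condition $u\le C_{n(t)}$ is equivalent to $t\ge D_k$. The condition $\beta(t)<u$ says that
\[
K(t-D_j)>m-u+C_{j-1}\quad\text{for some }j\le n(t).
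\]
No $j>k$ can satisfy this inequality, since then $C_{j-1}\ge u$ while $K\le m$. For $j\le k$, it holds for $t$ in an interval that starts at $D_j\le D_k$ and has length $\ell(m-u+C_{j-1})$. The union of these intervals meets $[D_k,\infty)$ in a set of measure
\[
\max_{j\le k}\bigl\{\ell(m-u+C_{j-1})-(D_k-D_j)\bigr\}.
\]
No positive part is needed, as the term $j=k$ is non-negative. Tonelli's theorem gives \eqref{eq:insert}. Each integrand in \eqref{eq:insert} is a finite maximum of non-increasing affine functions of the delays, which proves the last claim.
\end{proof}

\section{Workload and System-Time Bounds}
\label{sec:bounds}

\subsection{An Exact Error Formula}

Let $d=(d_k)_{k\le N}$ be non-negative measurable functions of $\xi$. Define a measure of total mass $\rho$ on $(0,\infty)$ by
\[
\mu_d(B)=\lambda\,\E\sum_{k=1}^N\int_0^{X_k}\ind\{d_k+t\in B\}\diff t ,
\]
and let $V_d$ have the compound geometric law $(1-\rho)\sum_{n\ge0}\mu_d^{*n}$. Three choices matter, and we label them as follows:
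\[
\rL:\ d_k=0,\qquad \iso:\ d_k=w_k,\qquad \rU:\ d_k=C_{k-1}.
\]
The measures $\mu_\rL$ and $\mu_\rU$ have densities $\lambda\E\sum_k\ind\{X_k>t\}$ and $\lambda\Prob(C>t)$. By the Pollaczek--Khinchine formula~\cite[Ch.~VIII]{Asmussen}, $V_\rL$ is the $\mathrm{M/G/1}$ workload when all customers arrive separately in a Poisson stream, and $V_\rU$ is the workload when every cluster arrives as a batch. This agrees with \eqref{eq:old}. The variable $V_\iso$ is built from a cluster served in isolation. In the basic model, for $s>0$,
\[
\E e^{-sV_\iso}=\frac{(1-\rho)s}{s-\lambda\E\bigl[1-e^{-sX_1}+e^{-s(X_1-Y)^+}(1-e^{-sX_2})\bigr]} .
\]
From now on, each $V_d$ is independent of the input and of the tagged cluster.

\begin{lemma}\label{lem:error}
For $x\ge0$,
\begin{equation}\label{eq:level}
\oF_\rM(x)=\lambda\,\E\sum_{k=1}^N\int_0^{X_k}\ind\{W_k+t>x\}\diff t ,
\end{equation}
and, for every choice of $d$,
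\begin{multline}\label{eq:error}
\oF_\rM(x)-\oF_d(x)=\frac{\lambda}{1-\rho}\,\E\sum_{k=1}^N\int_0^{X_k}\Bigl[\ind\{V_d+V(D_k)+\Delta_k+t>x\}\\
-\ind\{V_d+V(D_k)+d_k+t>x\}\Bigr]\diff t .
\end{multline}
Moreover, $\Prob(V_\rM=0)=1-\rho$ and $\Prob(\mathcal E_k\mid\xi)\ge(1-\rho)e^{-\Lambda r_k}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\subsection{Delay-Dependent Bounds}

Taking $d_k=w_k$ makes the integrand in \eqref{eq:error} non-negative. Taking $d_k=C_{k-1}$ makes it non-positive, and on $\mathcal E_k$ its value is explicit. This leads us to define
\[
R(x)=\lambda\,\E\sum_{k=1}^N e^{-\Lambda r_k}\int_0^{X_k}\ind\{V_\rU+w_k+t\le x<V_\rU+C_{k-1}+t\}\diff t ,
\qquad \oG=\oF_\rU-R .
\]
Both $\oF_\iso$ and $\oG$ are computed from $\lambda$ and $Q$ alone.

\begin{theorem}\label{thm:bounds}
Assume \eqref{eq:standing}. The following hold for every $x\ge0$.

\textup{(a)} The workload satisfies
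\[
\oF_\rL(x)\le\oF_\iso(x)\le\oF_\rM(x)\le\oG(x)\le\oF_\rU(x).
\]

\textup{(b)} The system time of stage $k$ satisfies
\[
\oF_\iso(x-w_k-X_k)\le\Prob(S_k>x\mid\xi)\le\oG(x-C_k)-(1-\rho)e^{-\Lambda r_k}\ind\{w_k+X_k\le x<C_k\}.
\]

\textup{(c)} The gap between the new workload bounds satisfies
\[
\oG(x)-\oF_\iso(x)\le2\rho^2+\varepsilon,\qquad
\varepsilon:=\lambda\,\E\sum_{k=1}^NX_k\bigl(1-e^{-\Lambda C_{k-1}}\bigr).
\]
As $\lambda\downarrow0$ this is $o(\lambda)$, and it is $O(\lambda^2)$ if $\E[C^2]<\infty$, uniformly in $x$ and in the delays.
\end{theorem}

\begin{proof}
(a) Since $w_k\ge0$, we have $\mu_\rL/\rho\lest\mu_\iso/\rho$ (the case $\rho=0$ being trivial). Coupling the terms of the geometric sums gives $V_\rL\lest V_\iso$. The second inequality follows from \eqref{eq:error} and $\Delta_k\ge w_k$. Next, \eqref{eq:error} and $\Delta_k\le C_{k-1}$ give
\begin{equation}\label{eq:upper}
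\oF_\rU(x)-\oF_\rM(x)=\frac{\lambda}{1-\rho}\,\E\sum_{k}\int_0^{X_k}\ind\{\Delta_k\le x-V_\rU-V(D_k)-t<C_{k-1}\}\diff t .
\end{equation}
Restrict the $k$th term to $\mathcal E_k$. By Lemmas~\ref{lem:tagged}(b) and~\ref{lem:error}, what remains is at least $R(x)\ge0$.

(b) By Lemma~\ref{lem:tagged}, $S_k\ge V(D_k)+w_k+X_k$ and
\[
\ind\{S_k>x\}\le\ind\{V(D_k)+C_k>x\}-\ind_{\mathcal E_k}\ind\{w_k+X_k\le x<C_k\}.
\]
Take conditional expectations and apply (a). At negative arguments, all the functions in (a) equal one.

(c) The compound geometric form gives
\begin{equation}\label{eq:firstorder}
\mu_d(x,\infty)\le\oF_d(x)\le\mu_d(x,\infty)+\rho^2 .
\end{equation}
Put $\kappa=\mu_\rU(x,\infty)-\mu_\iso(x,\infty)\in[0,\rho]$. Restricting $R$ to $\{V_\rU=0\}$ and using $r_k\le C_{k-1}$, we find
\[
R(x)\ge(1-\rho)(\kappa-\varepsilon)\ge\kappa-\rho^2-\varepsilon .
\]
Hence $\oG(x)-\oF_\iso(x)\le\kappa+\rho^2-R(x)\le2\rho^2+\varepsilon$. Finally, $\varepsilon=o(\lambda)$ by dominated convergence, and $\varepsilon\le\lambda\Lambda\E[C^2]/2$.
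\end{proof}

\begin{remark}\label{rem:strict}
Part (b) implies $V_\rL+X_k\lest S_k\lest V_\rU+C_k$. In the basic model these are the bounds of~\cite[Theorem~8]{RMA}. In that model, with $r=\min(X_1,Y)$,
\[
\int_0^\infty(\oF_\iso-\oF_\rL)\diff x=\frac{\lambda\E[X_2(X_1-Y)^+]}{1-\rho},\qquad
\int_0^\infty R\diff x=\lambda\E\bigl[X_2\,r\,e^{-2\lambda r}\bigr].
\]
The first identity is obtained by integrating over the coupling used in (a). So, for positive service times, the upper bound is a strict improvement unless $Y=0$ a.s., and the lower bound is a strict improvement unless $Y\ge X_1$ a.s. For such service times $\mu_\rU\ne\mu_\rL$, and \eqref{eq:firstorder} shows that $\sup_x(\oF_\rU-\oF_\rL)$ is of exact order $\lambda$.
\end{remark}

\subsection{Short and Long Delays}

Put $\delta=(1-\rho)/2$, and consider the same input with a server of speed $1-\delta>\rho$. Its workload is
\[
\widetilde V(t)=\sup_{u\le t}\{A[u,t]-(1-\delta)(t-u)\}.
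\]
Let $\widetilde V_\rU$ be the workload of the batch queue at this speed, taken independent of $\xi$. Theorem~\ref{thm:bounds}(a), applied to the service times $X_k/(1-\delta)$, and the Pollaczek--Khinchine formula give
\begin{equation}\label{eq:slow}
\widetilde V(t)\lest\widetilde V_\rU,\qquad \E\widetilde V_\rU=\frac{\lambda\E[C^2]}{1-\rho}.
\end{equation}
We use the slower server to control last passage times, as is done in~\cite{ChenHong}.

\begin{theorem}\label{thm:extreme}
Under \eqref{eq:standing},
\begin{align}
\sup_x\bigl(\oF_\rU(x)-\oF_\rM(x)\bigr)&\le\lambda\,\E\sum_{k=2}^N\min\Bigl\{\frac{X_k}{1-\rho},\,F_\rU(X_k)D_k\Bigr\},\label{eq:short}\\
\sup_x\bigl(\oF_\rM(x)-\oF_\rL(x)\bigr)&\le\frac{\lambda}{1-\rho}\,\E\sum_{k=2}^NX_k\,\ind\{\widetilde V_\rU+C_{k-1}>\delta Y_k\}.\label{eq:long}
\end{align}
Fix $\lambda$ and the law of $(N,X_1,\dots,X_N)$. If each delay tends to $0$ in probability, then $V_\rM\to V_\rU$ and $S_k\to V_\rU+C_k$ in distribution. If each delay tends to $\infty$ in probability, then $V_\rM\to V_\rL$ and $S_k\to V_\rL+X_k$ in distribution.
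\end{theorem}

\begin{proof}
See Appendix~\ref{app:extreme}.
\end{proof}

In the basic model, the right side of \eqref{eq:short} is at most $\lambda\E[Y]\,\Prob(V_\rU\le X_2)$. For a fixed cluster law with $\E[Y]<\infty$, this tends to zero as $\rho\uparrow1$. The batch queue is therefore also a uniformly accurate approximation in heavy traffic.

\section{Comparison of Triggering Delays}
\label{sec:compare}

\subsection{The Comparison Theorem}

We compare two queues with the same rate $\lambda$ and cluster laws $Q$ and $Q'$. Primes refer to the second queue. Write $\boldsymbol X=(N,X_1,\dots,X_N)$ and $\boldsymbol Y=(Y_2,\dots,Y_N)$.

\begin{definition}\label{def:order}
We write $Q\preceq Q'$ if $\boldsymbol X$ and $\boldsymbol X'$ have the same law and, for almost every value $\boldsymbol x$ of this vector,
\[
\E[h(\boldsymbol Y')\mid\boldsymbol X'=\boldsymbol x]\le\E[h(\boldsymbol Y)\mid\boldsymbol X=\boldsymbol x]
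\]
for all non-negative, continuous, non-increasing convex functions $h$ of the delays.
\end{definition}

This holds if the clusters can be coupled with $\boldsymbol X'=\boldsymbol X$ and $Y_k\le Y_k'$ for all $k$. By Jensen's inequality, it also holds if $\boldsymbol X'=\boldsymbol X$ and $\boldsymbol Y'=\E[\boldsymbol Y\mid\boldsymbol X]$ is finite. In one dimension, every admissible $h$ has the form $h(y)=h(\infty)+\int(c-y)^+\nu(\mathrm dc)$ with a measure $\nu\ge0$. So in the basic model, with a common service law, $Q\preceq Q'$ means $Y\leicv Y'$.

\begin{theorem}\label{thm:compare}
Assume \eqref{eq:standing}, $\E[C^2]<\infty$ and $Q\preceq Q'$.

\textup{(a)} We have $V_\rM'\leicx V_\rM$ and $S_1'\leicx S_1$.

\textup{(b)} If the same fixed tagged cluster is added to both queues, then $S_k'\leicx S_k$ for each of its stages.

\textup{(c)} If the clusters can be coupled with $\boldsymbol X'=\boldsymbol X$ and $Y_j\le Y_j'$ for all $j$, then the stationary system times satisfy $S_k'\leicx S_k$ for every $k$.

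\textup{(d)} If $N\equiv2$, then $\E[S_2']\le\E[S_2]$, without the coupling assumed in \textup{(c)}.
\end{theorem}

\begin{proof}
Fix $x\ge0$ and a deterministic input $\gamma$ that consists of finitely many customers in $(-\infty,0]$. For a configuration $\pi$ of clusters with input $A_\pi$, put
\begin{equation}\label{eq:Phi}
\Phi(\pi)=\Bigl(\sup_{s\ge0}\{A_\pi[-s,0]+\gamma[-s,0]-s\}-x\Bigr)^+ .
\end{equation}
Let $H_\pi$ be the function \eqref{eq:Hdef} for the input $\alpha=A_\pi+\gamma$, restricted to $(-\infty,0]$. For $p\in[0,1]$, let $\Pi_p$ be the Poisson process of clusters with law $(1-p)Q+pQ'$. Appendix~\ref{app:interp} proves the interpolation identity
\begin{equation}\label{eq:interp}
\E\Phi(\Pi_0)-\E\Phi(\Pi_1)=\lambda\int_0^1\E\bigl[H_{\Pi_p}(\xi)-H_{\Pi_p}(\xi')\bigr]\diff p ,
\end{equation}
where $\xi\sim Q$ and $\xi'\sim Q'$ are independent of $\Pi_p$, and all terms are finite. Condition on $\Pi_p$ and on the service times. By Lemma~\ref{lem:insert}, $H_{\Pi_p}$ is then an admissible function in Definition~\ref{def:order}. Hence
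\begin{equation}\label{eq:Phicompare}
\E\Phi(\Pi_1)\le\E\Phi(\Pi_0).
\end{equation}

The choice $\gamma=0$ gives $V_\rM'\leicx V_\rM$. Since $S_1=V(0)+X_1$ with independent terms, (a) follows.

For (b), shift time by $D_k$ and take $\gamma=\sum_{j\le k}X_j\delta_{D_j-D_k}$. The supremum in \eqref{eq:Phi} then has the law of $S_k$. Lengthening the tagged cluster's own delays decreases $\gamma[-s,0]$ for every $s$. Combining this with (b) and averaging over the coupled tagged clusters gives (c).

For (d), Lemma~\ref{lem:tagged} gives $\E[S_2\mid\xi]=\E V_\rM+X_2+f_{X_1}(Y_2)$, where
\[
f_a(y)=\E\psi(I(0,y)),\qquad \psi(z)=(a-z)^+ .
\]
The function $f_a$ is continuous and non-increasing. For $y,h\ge0$, convexity of $\psi$ and additivity of $I$ give
\[
\psi(I(0,y+2h))+\psi(I(h,y+h))\ge\psi(I(0,y+h))+\psi(I(h,y+2h)).
\]
By stationarity, $f_a(y+2h)+f_a(y)\ge2f_a(y+h)$, so $f_a$ is convex. Now change the law of the background clusters from $Q'$ to $Q$ using (b), and then the law of the tagged cluster using Definition~\ref{def:order}. Neither change decreases the mean.
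\end{proof}

\subsection{A Necessary and Sufficient Condition}

In the basic model, write $V^Y$ for the stationary workload when the delay is $Y$.

\begin{theorem}\label{thm:iff}
For two delays $Y$ and $Y'$ in the basic model, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $Y\leicv Y'$.
\item[\textup{(ii)}] $V^{Y'}\leicx V^Y$ for every square-integrable service pair and every $\lambda$ with $\rho<1$.
\item[\textup{(iii)}] $\E V^{Y'}\le\E V^Y$ for every constant service pair and every $\lambda$ with $\rho<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:compare} shows that (i) implies (ii), and (ii) contains (iii). Assume (iii), and take $X_1=c>0$ and $X_2=1$. Integrating Theorem~\ref{thm:bounds}(a) gives, with $r=\min(c,Y)$,
\[
\frac{(c^2+1)/2+\E(c-Y)^+}{1-\rho}\le\frac{\E V^Y}{\lambda}\le\frac{(c+1)^2}{2(1-\rho)}-\E\bigl[re^{-2\lambda r}\bigr].
\]
As $\lambda\downarrow0$, both sides tend to $(c^2+1)/2+\E(c-Y)^+$. The same holds for $Y'$. Thus $\E(c-Y')^+\le\E(c-Y)^+$ for all $c>0$, which is (i).
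\end{proof}

\begin{corollary}\label{cor:uses}
Assume \eqref{eq:standing} and $\E[C^2]<\infty$.

\textup{(a)} If all delays are multiplied by $c>0$, the workload and the system time of every stage are non-increasing in $c$ in the order $\leicx$.

\textup{(b)} In the basic model with $\E[Y]=m\in(0,\infty)$, the constant delay $m$ satisfies $V^m\leicx V^Y$.

\textup{(c)} In the setting of \textup{(b)}, let $Y_{\exp}$ be exponential with mean $m$. If $\E(Y-c)^+\le me^{-c/m}$ for all $c\ge0$, then $V^Y\leicx V^{Y_{\exp}}$. If the reverse inequality holds for all $c\ge0$, then $V^{Y_{\exp}}\leicx V^Y$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:compare}(a),(c), and part (b) from Jensen's inequality and Theorem~\ref{thm:iff}. For (c), use $\E(c-Y)^+=c-m+\E(Y-c)^+$ and Theorem~\ref{thm:iff}.
\end{proof}

For independent service times, part (c) turns the exponential-delay solution of~\cite{RMAmatrix} into a bound for two large classes of delays. The first contains all constant, uniform and Erlang delays, and the second contains all hyperexponential delays. Part (a) applies, through the cluster representation~\cite{HO}, to subcritical linear Hawkes arrivals with i.i.d.\ square-integrable service times and excitation kernel $c^{-1}g(t/c)$.

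\subsection{Limits of the Comparison}

Since \eqref{eq:old} holds in the usual stochastic order, one might expect the same of the comparison between two finite delays. This is false.

\begin{proposition}\label{prop:counter}
In the basic model, let $X_1=X_2=1$ and consider constant delays $1<y<y'<2$. For all sufficiently small $\lambda$, neither $V^{y'}\lest V^y$ nor $V^y\lest V^{y'}$ holds. Moreover, a secondary customer is strictly more likely to wait under the longer delay.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}
The coupling in Theorem~\ref{thm:compare}(c) cannot be replaced by $Q\preceq Q'$. Take $X_1=1$ and $X_2=0$, so that $V$ is an $\mathrm{M/D/1}$ workload. For a tagged delay $y\le1$ we have $S_2=V(0)+1+A(0,y]-y$. Here $V(0)$ is a geometric sum of uniform variables on $[0,1]$, and $A(0,y]$ is an independent Poisson variable. Hence
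\[
\E(S_2-1)^+=\lambda\bigl[\tfrac12(1-y)^2+y(1-y)\bigr]+O(\lambda^2)=\tfrac12\lambda(1-y^2)+O(\lambda^2).
\]
If $Y$ is uniform on $\{0,1\}$ and $Y'=1/2$, then $Y\leicv Y'$. The leading terms are $\lambda/4$ and $3\lambda/8$, so $S_2'\leicx S_2$ fails for small $\lambda$.
\end{remark}

\section{A Worked Example}
\label{sec:example}

In the basic model with square-integrable service times, integrating \eqref{eq:upper} over $x$ gives
\[
\E V_\rU-\E V_\rM=\frac{\lambda}{1-\rho}\,\E\bigl[X_2\min\{X_1,I(0,Y)\}\bigr].
\]
If $Y\le X_1$ a.s., the minimum is $I(0,Y)$, whose conditional mean is $(1-\rho)Y$. Then $\E V_\rM=\E V_\rU-\lambda\E[X_2Y]$ exactly, and we can check the bounds by hand. For $X_1=X_2=1$, $Y=1/2$ and $\rho=1/2$, the integrals of the five functions in Theorem~\ref{thm:bounds}(a) are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\E V_\rL$ & $\E V_\iso$ & $\E V_\rM$ & $\int_0^\infty\oG\diff x$ & $\E V_\rU$\\
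\midrule
$0.5$ & $0.75$ & $0.875$ & $1-e^{-1/4}/8\approx0.903$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The interval for the mean shrinks from length $0.5$ to about $0.153$.

\section{Conclusion}
\label{sec:conclusion}

The two queues in \eqref{eq:old} are the ends of an ordered family. In the two-stage model with square-integrable service times and an independent delay, the increasing concave order of the delays is exactly the condition that orders the workloads in the increasing convex sense for all service laws and stable loads. In the usual stochastic order there is no such monotonicity, but the bounds can be made to depend on the delay, and they then determine the workload tail to first order in light traffic.

We have not obtained the exact workload distribution for general delays. The necessity part of the comparison is proved only for the basic model, and our lower bound coincides with $V_\rL$ when $Y\ge X_1$ a.s. We do not know whether monotonicity in the usual stochastic order holds in special cases, such as exponential service times.

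\appendix

\section{Proof of Lemma~\ref{lem:error}}
\label{app:error}

\paragraph{Level crossing.}
This is the identity used in~\cite{RMA}; see also~\cite{Brill}. We give a proof that needs no second moments. Fix $0\le x<z$ and put $\phi(v)=\min\{(v-x)^+,z-x\}$. The workload decreases at unit rate while it is positive, so
\[
\phi(V(1))-\phi(V(0))=-\int_0^1\ind\{x<V(s)\le z\}\diff s+\sum\int_0^{X}\ind\{x<W+t\le z\}\diff t .
\]
The sum runs over the customers arriving in $(0,1]$, and $W$ and $X$ are their waiting and service times. The left side is bounded and has mean zero.

Apply \eqref{eq:mecke} to the sum. For a given cluster, the starting times for which stage $k$ arrives in $(0,1]$ form an interval of length one. By stationarity, the law of the waiting time does not depend on the starting time. Therefore
\[
\Prob(x<V_\rM\le z)=\lambda\,\E\sum_k\int_0^{X_k}\ind\{x<W_k+t\le z\}\diff t .
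\]
Letting $z\to\infty$ proves \eqref{eq:level}. At $x=0$ it gives $\Prob(V_\rM>0)=\rho$.

\paragraph{The error formula.}
For $x\in\mathbb R$, define
\[
g(x)=\lambda\,\E\sum_k\int_0^{X_k}\bigl[\ind\{V(D_k)+\Delta_k+t>x\}-\ind\{V(D_k)+d_k+t>x\}\bigr]\diff t .
\]
This function is bounded and vanishes for $x<0$. By \eqref{eq:level} and Lemma~\ref{lem:tagged}(a), for $x\ge0$,
\[
\oF_\rM(x)=g(x)+\int\oF_\rM(x-t)\,\mu_d(\mathrm dt).
\]
The function $\oF_d$ satisfies the same equation without $g$. Hence $e=\oF_\rM-\oF_d$ satisfies $e=g+\mu_d*e$ on $[0,\infty)$, and also on $(-\infty,0)$, where all three terms vanish. Since $e$ is bounded and $\mu_d^{*n}$ has mass $\rho^n\to0$, iteration gives
\[
e(x)=\sum_{n\ge0}(\mu_d^{*n}*g)(x)=\frac{\E g(x-V_d)}{1-\rho}.
\]
This is \eqref{eq:error}.

\paragraph{An idle interval.}
Fix an interval $J=[s,s+r]$. The number of clusters with a customer arriving in $J$ is Poisson with mean at most $\Lambda r$. It is therefore zero with probability at least $e^{-\Lambda r}$. The remaining clusters form an independent Poisson process. The workload they generate at time $s$ is at most $V(s)$, so it is zero with probability at least $1-\rho$. If both events occur, $V$ vanishes on $J$. As $V$ is independent of $\xi$, this proves the bound on $\Prob(\mathcal E_k\mid\xi)$.\qed

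\section{Proof of Theorem~\ref{thm:extreme}}
\label{app:extreme}

\paragraph{Short delays.}
Up to the factor $1-\rho$, the law of $V_\rU$ is the renewal measure of a terminating renewal process. Restarting that process at its first point in $[z,z+a]$ shows that
\[
\Prob(z\le V_\rU\le z+a)\le F_\rU(a)\qquad(z\in\mathbb R,\ a\ge0).
\]
In \eqref{eq:upper}, condition on $\xi$ and on the input. Put $h_k=C_{k-1}-\Delta_k$ and $z=x-V(D_k)-\Delta_k$. The $k$th integral has conditional expectation
\[
\int_0^{X_k}\Prob(z-h_k<V_\rU+t\le z)\diff t=\int_0^{h_k}\Prob(z-X_k\le V_\rU+u\le z)\diff u\le\min\{X_k,F_\rU(X_k)h_k\},
\]
where the probabilities refer to $V_\rU$ only. The term $j=1$ in the definition of $\Delta_k$ gives $h_k\le I(0,D_k)$. Thus $\E[h_k\mid\xi]\le(1-\rho)D_k$, and \eqref{eq:short} follows.

\paragraph{Long delays.}
If $\Delta_k>0$, then $k\ge2$ and $I(D_{k-1},D_k)<C_{k-1}$. By \eqref{eq:conserve}, some $u\le D_{k-1}$ then satisfies $A[u,D_k]-(D_k-u)>-C_{k-1}$. Since $D_k-u\ge Y_k$, it follows that $\widetilde V(D_k)>\delta Y_k-C_{k-1}$. By \eqref{eq:slow},
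\begin{equation}\label{eq:Deltapos}
\Prob(\Delta_k>0\mid\xi)\le\Prob(\widetilde V_\rU+C_{k-1}>\delta Y_k\mid\xi).
\end{equation}
For $d=0$, the integrand in \eqref{eq:error} is at most $\ind\{\Delta_k>0\}$. This proves \eqref{eq:long}.

\paragraph{The limits.}
Realize all the clusters of the sequence with the same service times. The sums in \eqref{eq:short} and \eqref{eq:long} have finitely many terms and are dominated by a constant multiple of $C$. In the respective regimes they tend to zero in probability, and dominated convergence gives the limits of $V_\rM$.

For the system times, write $S_k=V(D_k)+\Delta_k+X_k$, where $V(D_k)$ has the law of $V_\rM$ and is independent of $\xi$. For short delays, $0\le C_{k-1}-\Delta_k\le D_k\to0$ in probability. For long delays, $\Prob(\Delta_k>0)\to0$ by \eqref{eq:Deltapos}. Slutsky's theorem gives both limits.\qed

\section{Proof of the Interpolation Identity}
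\label{app:interp}

Identity \eqref{eq:interp} is a perturbation formula of Margulis--Russo type for Poisson processes; compare~\cite[Ch.~19]{LP}. Because $\Phi$ is unbounded and depends on the whole past, we prove it directly.

\paragraph{A common construction.}
Couple $\xi\sim Q$ and $\xi'\sim Q'$ so that they have the same service times. Give each Poisson epoch $T_i$ an independent copy $(\xi_i,\xi_i')$ and an independent uniform variable $\theta_i$ on $(0,1)$. Let $\Pi_p$ use $\xi_i'$ if $\theta_i\le p$, and $\xi_i$ otherwise.

Choose an integer $n$ with $\rho(1+1/n)<1$. For $j=1,\dots,n$, let $B_j$ be the input formed by all $\xi_i'$ with $\theta_i\le j/n$ together with all $\xi_i$ with $\theta_i>(j-1)/n$. It is stationary and ergodic with rate $\rho(1+1/n)$. It dominates the input of $\Pi_p$ for every $p\in[(j-1)/n,j/n]$. By the ergodic theorem, there is a.s.\ a finite $s_0$ such that
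\[
A_{\Pi_p}[-s,0]+\gamma[-s,0]-s<0\qquad\text{for all }s>s_0\text{ and all }p\in[0,1].
\]
Thus $\Phi(\Pi_p)$ depends only on the customers in $[-s_0,0]$, and this remains true after a cluster is deleted. Since $\Lambda<\infty$, only finitely many indices $i$ have a customer of $\xi_i$ or $\xi_i'$ in that interval.

\paragraph{Summing the jumps.}
It follows that $p\mapsto\Phi(\Pi_p)$ is a step function with finitely many jumps, located at some of the a.s.\ distinct values $\theta_i$. Let $\Pi^i$ be $\Pi_{\theta_i}$ with cluster $i$ deleted. Adding up the jumps gives
\[
\Phi(\Pi_1)+\sum_i\bigl[\Phi(\Pi^i+\delta_{(T_i,\xi_i)})-\Phi(\Pi^i)\bigr]
=\Phi(\Pi_0)+\sum_i\bigl[\Phi(\Pi^i+\delta_{(T_i,\xi_i')})-\Phi(\Pi^i)\bigr].
\]
All terms are non-negative. Applying \eqref{eq:mecke} to the Poisson process of points $(T_i,\xi_i,\xi_i',\theta_i)$ yields
\begin{equation}\label{eq:balance}
\E\Phi(\Pi_1)+\lambda\int_0^1\E H_{\Pi_p}(\xi)\diff p=\E\Phi(\Pi_0)+\lambda\int_0^1\E H_{\Pi_p}(\xi')\diff p .
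\end{equation}

\paragraph{Integrability.}
In the notation of Lemma~\ref{lem:insert}, put $\tilde v=\sup_{s\ge0}\{Z(s)+\delta s\}\ge0$. If $Z(s)>z$, then $\delta s<\tilde v-z$. Hence $\ell(z)\le(\tilde v-z)^+/\delta$. Every argument of $\ell$ in \eqref{eq:insert} is at least $-C$, so
\[
H(\xi)\le C(\tilde v+C)/\delta .
\]
Each $\Pi_p$ is a cluster input with the same law of service times. By \eqref{eq:slow}, therefore, $\E\tilde v\le\lambda\E[C^2]/(1-\rho)+\gamma(-\infty,0]$, uniformly in $p$. The variable $\tilde v$ is independent of $\xi$ and $\xi'$, and $\Phi(\Pi_p)\le\tilde v$. All terms in \eqref{eq:balance} are thus finite, and rearranging gives \eqref{eq:interp}.\qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Fix a constant delay $y\in(1,2)$. We first show that
\begin{equation}\label{eq:wait}
\Prob(W_2>0)=(2+y)\lambda+O(\lambda^2).
\end{equation}
Leave the tagged secondary customer out of the input. Then $W_2>0$ exactly when some interval $[u,y]$ receives more work than its length.

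Let $\mathcal G$ be the event that $V(-4)\le2$ and at most one untagged pair starts in $(-6,2)$. The measure $\mu_\rU$ is supported on $[0,2]$, so $\Prob(V(-4)>2)\le\oF_\rU(2)\le\rho^2$. Hence $\Prob(\mathcal G)=1-O(\lambda^2)$. On $\mathcal G$, the only arrivals in $(-4,y]$ are the tagged primary customer and the members of that one pair. For $u\le-4$, work minus length is at most $2+3-(y+4)<0$, so only $u>-4$ matters.

If there is no such pair, or if it starts after time $y$, then $W_2=0$ because $y>1$. Otherwise let $s$ be its starting time.
\begin{itemize}
\item If $-y<s<y$, then $[0,y]$ contains at least two customers and has length less than $2$. So $W_2>0$.
\item If $-2<s\le-y$, then $[s+y,y]$ contains two customers and has length $-s<2$. So $W_2>0$.
\item If $s\le-2$, then intervals $[u,y]$ with one, two or three of these customers have length at least $y>1$, $-s\ge2$ or $y-s>3$, respectively. So $W_2=0$.
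\end{itemize}
On $\mathcal G$, therefore, $W_2>0$ exactly when a pair starts in $(-2,y)$, up to a null set. This proves \eqref{eq:wait}. For small $\lambda$, the waiting probability is thus strictly larger under $y'$ than under $y$.

For $0<x<1$, identity \eqref{eq:level} reads
\[
\oF_\rM(x)=\rho-\lambda\E(x-W_1)^+-\lambda\E(x-W_2)^+ .
\]
By dominated convergence,
\[
\lim_{x\downarrow0}\frac{\rho-\oF_\rM(x)}{x}=\lambda(1-\rho)+\lambda\Prob(W_2=0).
\]
This limit is strictly smaller under $y'$. Hence $\Prob(V^{y'}>x)>\Prob(V^y>x)$ for all small $x>0$, and $V^{y'}\lest V^y$ fails. If $V^y\lest V^{y'}$ held, this strict inequality would give $\E V^y<\E V^{y'}$, contradicting Theorem~\ref{thm:iff}.\qed

\end{document}
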